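# The Minimum Bitrate of Neuromorphic Encoding for High-Dimensional Gauss–Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event-based encoder tracks an $n$-dimensional continuous-time Gauss–Markov process. It may send a binary string every $\tau$ seconds, and silence is free. Cuvelier, Ogden and Tanaka bounded the required bitrate from below by semidefinite programs, but a wide gap to known codes remained. We determine this gap for stable, well-conditioned sources of large dimension and every $\tau$ below a constant. With $k=n\tau+\ln(1+1/(n\tau))$, the minimum bitrate exceeds their continuous-time bound by a relative amount of order
$$\frac{k^2}{n(n+k)}+\frac1{k+\sqrt n},$$
up to a factor of at most $\ln n$ in the second term. The bound is therefore asymptotically exact if and only if $k=o(n)$. We also find the minimum bitrate within a factor $1+o(1)$ when $\ln(1/\tau)=o(n)$, when $\ln(1/\tau)/n\to\infty$, and, for sources that decouple into scalar modes, when $\ln(1/\tau)$ is of order $n$.

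## I. Introduction

An event-based sensor chooses when to transmit, so the times of its packets carry information along with their contents. Cuvelier, Ogden and Tanaka [1] made this into a rate-distortion problem. The encoder acts on the ticks of a clock, pays for each bit it sends, and must keep the decoder's continuous-time mean squared error (MSE) below a target. They obtained two computable lower bounds on the bitrate. Their simulated codes lie well above both, and for scalar sources they showed that both bounds vanish with the clock period. This leaves open whether the bounds or the codes are at fault, and what the minimum bitrate is.

We study these questions for stable, well-conditioned sources with many coordinates, such as an array of pixels. One parameter governs the answer: the information $k$ in a typical nonempty packet. A slow clock forces long packets. A very fast clock makes each time stamp highly informative. In both cases $k$ is large, and the estimate ages between updates.

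When $k$ is small, a different obstruction appears. Efficient use of the channel requires a steady flow of information, and a deterministic encoder cannot supply such a flow without waste. We prove this by running the source backward in time.

### A. Related work

Åström and Bernhardsson [2] compared threshold and periodic sampling. Guo and Kostina [3], [4] found the optimal code for a class of scalar sources with exact time stamps. Nar and Başar [5] treated vector Wiener processes with real-valued samples. Stabilization with a free symbol, or with timing information, is studied in [6], [7]. Our count of packet sequences is of the kind used in [6].

The convex programs in [1] build on causal rate-distortion theory [8], [9]. In discrete time, entropy-coded schemes approach the causal rate-distortion function as the dimension grows [10], most recently in great generality [11]. Their overhead is paid per sample, so it is unbounded per second as $\tau\to0$. Spreading such overhead over longer frames is considered in [12].

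Our frame codes rest on a covering of ellipsoids, in the tradition of [15], [16]. Our converse is related in spirit to the logarithmic redundancy bounds for block codes [13], [14], which also use the fluctuations of an information density. Those bounds do not cover causal codes for a source with memory.

### B. Contributions

All results assume the uniform conditioning in Assumption 1 and large $n$.

1. For every clock period below a constant, we determine the relative error of the continuous-time bound of [1] up to a logarithmic factor. For $e^{-\sqrt n}\le\tau\le n^{-1/2}$ it lies between $c/\sqrt n$ and $C\sqrt{(\ln n)/n}$.
2. We show that the discrete-time bound of [1] is asymptotically exact when $\ln(1/\tau)=o(n)$.
3. We find the asymptotic minimum bitrate for finer clocks. When $\ln(1/\tau)$ is of order $n$, this requires a source with decoupled modes.

### C. Notation

Information is measured in nats and bitrates in bits per second. We write $\|e\|_V^2=e^\top Ve$, $H$ for entropy, $\mathsf h$ for differential entropy, and $\mathsf D$ for relative entropy. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $C_0$ in Assumption 1. The relation $a\asymp b$ means $ca\le b\le Ca$, and $a\sim b$ means $a/b\to1$. The symbols $O_P$ and $o_P$ denote orders in probability.

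## II. System Model and Problem Formulation

The source is
$$dx_t=Ax_t\,dt+B\,dw_t,\qquad x_0\sim\mathcal N(0,\Sigma_0),\quad \Sigma_0\succ0, \tag{1}$$
with $A,B\in\mathbb R^{n\times n}$. At tick $j\tau$ the encoder emits a string $a(j)\in\{0,1\}^*$ of length $\ell(a(j))$, possibly empty. The string may depend, at random, on the samples $x_0,\dots,x_{j\tau}$ and on earlier strings.

Let $\mathcal F_t$ be generated by the strings sent up to time $t$. Put $\hat x_t=\mathbb E[x_t|\mathcal F_t]$ and $e_t=x_t-\hat x_t$. As in [1], $L^*$ is the infimum of the bitrate
$$L=\limsup_{T\to\infty}\frac1T\sum_{j\tau\le T}\mathbb E\,\ell(a(j))\quad\text{subject to}\quad\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|e_t\|^2dt\le D. \tag{2}$$

Write
$$\Phi_r=e^{Ar},\quad W_r=\int_0^r\Phi_tBB^\top\Phi_t^\top dt,\quad Q_h=\int_0^h\Phi_r^\top\Phi_r\,dr,\quad b_h=\int_0^h\operatorname{Tr}W_r\,dr.$$

**Assumption 1.** For a constant $C_0\ge1$,
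$$\|A\|\le C_0,\quad \|\Phi_r\|\le C_0e^{-r/C_0},\quad C_0^{-1}I\preceq BB^\top\preceq C_0I,\quad \frac n{C_0}\le D\le\operatorname{Tr}W_\infty-\frac n{C_0}.$$

The two convex programs of [1] can be written as
$$\mathcal I=\min\Big\{\operatorname{Tr}A+\tfrac12\operatorname{Tr}BB^\top X^{-1}:\ X\succ0,\ AX+XA^\top+BB^\top\succeq0,\ \operatorname{Tr}X\le D\Big\}, \tag{3}$$
$$R_h(D)=\min\Big\{\tfrac12\ln\tfrac{\det P_-}{\det P}:\ 0\prec P\preceq P_-:=\Phi_hP\Phi_h^\top+W_h,\ \operatorname{Tr}Q_hP+b_h\le hD\Big\}. \tag{4}$$

Let $h_\infty$ solve $b_h/h=D$. It is the longest period at which exact samples meet the target, and $R_h(D)$ is finite for $h<h_\infty$. Assumption 1 gives $h_\infty\asymp1$. On any fixed compact range of $h>0$, the derivative of $b_h/h$ is of order $n$.

The largest entropy of a string with mean length $\nu$ is
$$\theta(\nu)=\nu\ln2+(1+\nu)\ln(1+\nu)-\nu\ln\nu.$$
Theorems 1 and 2 and Lemma 5 of [1] state that
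$$L_{\rm c}:=\frac{\theta^{-1}(\tau\mathcal I)}\tau\ \le\ L_{\rm d}:=\frac{\theta^{-1}(R_\tau(D))}\tau\ \le\ L^*. \tag{5}$$

## III. Main Results

Put $k=n\tau+\ln(1+1/(n\tau))$.

**Theorem 1.** For every $C_0$ there are positive $c,C,n_0,\tau_0$ such that, under Assumption 1, for all $n\ge n_0$ and $0<\tau\le\tau_0$,
$$c\left[\frac{k^2}{n(n+k)}+\frac1{k+\sqrt n}\right]\le\frac{L^*}{L_{\rm c}}-1\le C\left[\frac{k^2}{n(n+k)}+\frac{\ln n}{k+\sqrt{n\ln n}}\right].$$

Up to the logarithmic factor, Theorem 1 gives the following regimes.

| Clock | Order of $L^*/L_{\rm c}-1$ |
|---|---|
| $n^{-1/3}\le\tau\le\tau_0$ | $\tau^2$ |
| $n^{-1/2}\le\tau\le n^{-1/3}$ | $1/(n\tau)$ |
| $e^{-\sqrt n}\le\tau\le n^{-1/2}$ | $n^{-1/2}$ |
| $\sqrt n\le\ln(1/\tau)\le n^{2/3}$ | $1/\ln(1/\tau)$ |
| $n^{2/3}\le\ln(1/\tau)\le n$ | $(\ln(1/\tau)/n)^2$ |
| $\ln(1/\tau)\ge n$ | $\ln(1/\tau)/n$ |

The next result identifies the leading term of $L^*$.

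**Theorem 2.** Consider a sequence of problems satisfying Assumption 1 with a fixed $C_0$, in which $n\to\infty$ and $\tau\le\tau_0$.

(a) If $\ln(1/\tau)=o(n)$, then $L^*\sim L_{\rm d}$.

(b) If $\ln(1/\tau)/n\to\infty$, then $L^*\sim1/h_\infty$.

(c) Suppose that $\ln(1/\tau)/n$ stays in a compact subset of $(0,\infty)$, and that $A$ is symmetric and commutes with $BB^\top$. Then $L^*\sim1/h_\tau$, where $h_\tau$ is the unique solution of
$$R_h(D)=\ln(1/\tau).$$

All upper bounds are attained by deterministic codes that read the source periodically. The lower bounds hold for every encoder allowed in (2).

## IV. Derivation of the Main Results

### A. The two convex programs

We use the elementary relations
$$\theta'(\nu)=\ln\frac{2(1+\nu)}\nu,\qquad\theta(\nu)=\nu\theta'(\nu)+\ln(1+\nu),\qquad\nu\theta'(\nu)\le\theta(\nu)\le3\nu\theta'(\nu). \tag{6}$$

**Lemma 1.** Let $X$ minimize (3), and let $G=AX+XA^\top+BB^\top$. Then $cI\preceq X\preceq CI$, $\operatorname{Tr}G\ge cn$, and $\mathcal I\asymp n$. There is a constant $h_0>0$ such that
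$$R_h(D-y)\le h(\mathcal I+Cy+Cnh^2)\qquad(h\le h_0,\ 0\le y\le D/2). \tag{7}$$

*Proof.* The identity $W_\infty-X=\int_0^\infty\Phi_rG\Phi_r^\top dr$ gives $X\preceq CI$ and $\operatorname{Tr}G\ge cn$.

Put $K=X^{-1}$. A small constant multiple of $I$ is strictly feasible. Hence $\operatorname{Tr}BB^\top K\le Cn$, and there are multipliers $\lambda\ge0$ and $Z\succeq0$ with $ZG=0$ and
$$KBB^\top K+A^\top Z+ZA=\lambda I,\qquad\lambda D=\operatorname{Tr}BB^\top(K-Z). \tag{8}$$
The second equation follows from the first by multiplying by $X$, taking traces, and using complementary slackness. It gives $\lambda\le C$.

Suppose $Zz=\mu Kz$ with $\mu>0$ and $z\ne0$. Then $GKz=0$, so $2z^\top KAz=-\|B^\top Kz\|^2$. By (8),
$$(1-\mu)\|B^\top Kz\|^2=\lambda\|z\|^2.$$
Thus $\mu\le1$, which means $Z\preceq K$. Now (8) yields $\|K\|^2\le C(1+\|K\|)$, so $K\preceq CI$. Also $\mathcal I=\frac12\operatorname{Tr}KG\asymp n$.

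For (7), the matrix $X'=(1-y/D)X$ is feasible at distortion $D-y$, with objective at most $\mathcal I+Cy$. Let $G'$ be its analogue of $G$, and set
$$\Sigma(r)=W_\infty-h\sum_{i\ge0}\Phi_{r+ih}G'\Phi_{r+ih}^\top,\qquad0\le r\le h.$$
This solves $\dot\Sigma=A\Sigma+\Sigma A^\top+BB^\top$, satisfies $\Sigma(h)=\Sigma(0)+hG'$, and has average exactly $X'$. Comparing the sum with an integral gives $\|\Sigma(r)-X'\|\le Ch$. For small $h$, therefore, $P=\Sigma(0)$ is feasible in (4). Its objective is
$$\int_0^h\big(\operatorname{Tr}A+\tfrac12\operatorname{Tr}BB^\top\Sigma(r)^{-1}\big)\,dr.$$
Expand about $X'$. The linear term integrates to zero, and the remainder is at most $Cnh^3$. ∎

By (6) and $\mathcal I\asymp n$, we have $L_{\rm c}\asymp n$ when $n\tau\ge1$, and $L_{\rm c}\asymp n/k$ when $n\tau\le1$. In both cases
$$\min\{L_{\rm c},1/\tau\}\asymp\frac{L_{\rm c}}{1+\tau L_{\rm c}}\asymp\frac nk. \tag{9}$$
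We fix $\tau_0\le h_0$ small enough that $b_\tau/\tau\le D/2$ for all $\tau\le\tau_0$.

**Lemma 2.** Let $b_h/h<D<\operatorname{Tr}W_\infty$. Let $P$ minimize (4), and let $\lambda_h/2$ be a multiplier of its trace constraint. Then $\lambda_h>0$, and there are matrices $CI\succeq V\succeq U\succ0$ with
$$V=Q_h+\Phi_h^\top U\Phi_h,\qquad\tfrac12\ln\tfrac{\det V}{\det U}=R_h(D),\qquad\operatorname{Tr}UW_h=\operatorname{Tr}Q_hP=hD-b_h\le\frac n{\lambda_h}.$$
Moreover, if $hD-b_h>h$, then
$$R_h(D-1)\le R_h(D)-\frac n2\ln\Big(1-\frac h{hD-b_h}\Big). \tag{10}$$

*Proof.* Small multiples of $W_\infty$ are strictly feasible. The objective vanishes only at the infeasible point $W_\infty$, so $\lambda_h>0$ and the trace constraint is tight. Put $J=P_--P$. The optimality conditions provide $Z_h\succeq0$ with $Z_hJ=0$ such that
$$V=(P^{-1}-Z_h)/\lambda_h,\qquad U=(P_-^{-1}-Z_h)/\lambda_h$$
satisfy the first identity.

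Choose coordinates in which $P=I$. Then $J$ and $Z_h$ can be taken diagonal, with disjoint supports. Suppose the top eigenvalue $\mu$ of $Z_h$, with unit eigenvector $z$, is at least $1$. Since $\lambda_hU\succeq(1-\mu)P_-^{-1}$ and $\Phi_h^\top P_-^{-1}\Phi_h\preceq I$,
$$1-\mu=\lambda_hz^\top Vz>\lambda_hz^\top\Phi_h^\top U\Phi_hz\ge1-\mu,$$
which is impossible. Hence $V\succeq U\succ0$, and $\det V/\det U=\det(I+J)$.

The trace relations follow from $\lambda_h\operatorname{Tr}VP=\lambda_h\operatorname{Tr}UP_-\le n$. In the original coordinates, iterating $V\preceq Q_h+\Phi_h^\top V\Phi_h$ gives $V\preceq Q_\infty\preceq CI$. For (10), replace $P$ by $(1-h/(hD-b_h))P$. ∎

### B. Frame codes

**Lemma 3.** Let $V\succeq U\succ0$, $R=\frac12\ln(\det V/\det U)$, and $0<\epsilon<1$. There is a set $\mathcal C$ of at most $Ce^R\epsilon^{-1}(R+n\ln(C/\epsilon))$ points, with $C$ absolute, such that
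$$\min_{u\in\mathcal C}\|e-u\|_V^2\le\|e\|_U^2+2\epsilon\qquad\text{whenever }\|e\|_U\le1.$$

*Proof.* Choose coordinates in which $V=I$ and $U=I-\Theta$, with $\Theta$ diagonal. If $\Theta=0$, take $\mathcal C=\{0\}$. Otherwise put $\beta=\operatorname{Tr}\Theta$. Fix $e$, and for $t>0$ define
$$\mu_t=\mathcal N(0,t^2\Theta U^{-1}/\beta),\qquad\mu'_t=\mathcal N(\Theta e,t^2\Theta/\beta).$$
Completing the square gives
$$\frac{d\mu'_t}{d\mu_t}(u)=\exp\Big(R+\frac\beta{2t^2}\big(\|e\|_U^2-\|e-u\|^2\big)\Big).$$
So the shell $E=\{u:\|e\|_U^2\le\|e-u\|^2\le\|e\|_U^2+\epsilon\}$ satisfies $\mu_t(E)\ge e^{-R}\mu_t'(E)$.

Under $\mu_t'$ we have $e-u=Ue-t\zeta$, where $\zeta\sim\mathcal N(0,\Theta/\beta)$. Since $\mathbb E\|\zeta\|^2=1$ and $\mathbb E\|\zeta\|^4\le3$, the Paley–Zygmund and Markov inequalities give $\frac12\le\|\zeta\|\le4$ with probability at least $1/8$.

On this event, the function $t\mapsto\|Ue-t\zeta\|^2$ starts at or below $\|e\|_U^2$, is at least $4$ at $t=6$, and is $200$-Lipschitz on $[0,6]$. Hence $u\in E$ for a set of $t$ of measure at least $\epsilon/200$. The mixture $\mu=\frac16\int_0^6\mu_t\,dt$ does not depend on $e$ and satisfies $\mu(E)\ge\epsilon e^{-R}/9600$.

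By comparison of volumes, $\{\|e\|_U\le1\}$ has an $\epsilon/10$-net in the $V$-norm with at most $e^R(1+20/\epsilon)^n$ points. Draw the stated number of codewords independently from $\mu$. By the union bound, with positive probability every net point has a codeword in its shell. Passing from the net to an arbitrary $e$ costs at most another $\epsilon$. ∎

**Lemma 4.** Let $D'\le D$, $n^{-1/2}\le h\le C$, and $R_h(D')\le n^2$. There is a deterministic encoder that reads the source every $h$ seconds and outputs one of $M$ indices, where
$$\ln M\le R_h(D')+C\ln n.$$
If each index is delivered within $d\le h$ seconds, the MSE is at most $D'+Cnd+Cn^{-2}$.

*Proof.* Take $U,V$ from Lemma 2 at distortion $D'$. Scale the codebook of Lemma 3, with $\epsilon=n^{-8}$, to the ellipsoid $\|e\|_U^2\le n^5$.

Let $e_-$ be the prediction error at a frame. If it lies in this ellipsoid, add the best codeword to the estimate. Otherwise send one extra index, which resets the estimate to zero. Between frames, propagate the estimate by $\Phi_r$. In both cases the updated error $e_+$ satisfies
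$$\|e_+\|_V^2\le\|e_-\|_U^2+2n^{-3}+n^{-5}\|x\|_V^4.$$
After the initial transient, the last term has mean at most $Cn^{-3}$. The next prediction error $e'_-$ obeys
$$\mathbb E\|e_-'\|_U^2=\mathbb E\|e_+\|_V^2-\mathbb E\|e_+\|_{Q_h}^2+\operatorname{Tr}UW_h.$$
Summing over frames bounds the average of $\mathbb E\|e_+\|^2_{Q_h}$ by $hD'-b_h+Cn^{-3}$. The integrated squared error over one frame has mean $\mathbb E\|e_+\|^2_{Q_h}+b_h$, so this proves the claim for $d=0$.

A delay means that each estimate is used at lags in $[d,h+d)$ in place of $[0,h)$. The frame-averaged squared error is $Cn$-Lipschitz in the lag on $[0,2h]$, so the delay adds at most $Cnd$. ∎

### C. The upper bound in Theorem 1, and Theorem 2(a)

It remains to deliver the indices. Put $h_1=\sqrt{(\ln n)/n}$.

*Slow clocks: $\tau\ge h_1$.* Take $h=\tau$ and $D'=D-1$. Send each index as one string of length at most $\log_2M$. We have $\theta(\nu)\le\nu\ln2+\ln(e(1+\nu))$. Using (7) and (10), respectively, we obtain
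$$\frac{L^*}{L_{\rm c}}\le1+C\tau^2+\frac{C\ln n}{n\tau},\qquad\frac{L^*}{L_{\rm d}}\le1+\frac{C\ln n}{n\tau}. \tag{11}$$

*Intermediate clocks: $\tau<h_1$ and $\ln(1/\tau)\le nh_1$.* Put $L'=(1+C_1h_1)L_{\rm c}$, where $C_1$ is a large constant. Choose integers $N$ and $m$ as follows.

- If $n\tau\ge1$, take $N=\lceil h_1/\tau\rceil$ and $m=\lceil N\tau L'\rceil$.
- Otherwise take $m=\lceil h_1L'\rceil$ and $N=\lfloor m/(\tau L')\rfloor$.

By (9), the frame period $h=N\tau$ satisfies $h\asymp h_1$, and $L'\le m/h\le(1+Ch_1)L'$.

Send each index during the following frame as $N$ strings of total length $m$. By Stirling's inequalities, the logarithm of the number of such sequences is
$$\ln\left[2^m\binom{N+m-1}m\right]\ge N\theta(m/N)-2\ln(1+m)-C.$$
By (6), this is at least $h\mathcal I+cC_1\ln n-C\ln n$. Apply Lemma 4 with $d=h$ and $D'=D-Cnh$. By (7), it needs only $h\mathcal I+C\ln n$ nats. So a large $C_1$ suffices, and $L^*/L_{\rm c}\le1+Ch_1$.

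*Fast clocks: $\ln(1/\tau)>nh_1$.* Send a single one-bit packet per frame. Its position among the first $\lfloor n^{-2}/\tau\rfloor$ ticks conveys the index. For any multiple $h$ of $\tau$ in the range of Lemma 4,
$$R_h(D-1)\le\min\{n^2,\ \ln(1/\tau)-C\ln n\}\quad\Longrightarrow\quad L^*\le1/h. \tag{12}$$

Let $c_1$ be a small constant. If $k\le c_1n$, then (7) permits
$$h=\frac{\ln(1/\tau)}{\mathcal I}\Big(1-C\frac{k^2}{n^2}-C\frac{\ln n}k\Big),$$
rounded down to a multiple of $\tau$. Meanwhile (6) and (9) give $L_{\rm c}\ge\mathcal I/(\ln(1/\tau)+C)$. Together these give the required bound. If $k>c_1n$, a small constant $h$ satisfies (12), and $L^*/L_{\rm c}\le Ck/n$.

This proves the upper bound in Theorem 1. Theorem 2(a) follows from (5) and (11) when $\tau\ge h_1$, and from (5) and the bound just proved when $\tau<h_1$. ∎

### D. Decomposing the excess bitrate

The converse begins by splitting the excess over $L_{\rm c}$ into a channel term and a source term.

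We first apply a standard reduction for Markov sources (cf. [17]). Replace the encoder's kernel by the conditional law of $a(j)$ given $x_{j\tau}$ and the earlier strings. By induction, this preserves the joint law of the current state and the strings at every time.

Next, realize these kernels with independent random seeds, and include all seeds in every $\mathcal F_t$. The bitrate is unchanged and the MSE does not increase. Now $a(j)$ is a *deterministic* function of $x_{j\tau}$ and $\mathcal F_{j\tau-}$.

In this subsection and the next two, we use the coordinates $B^{-1}x$, in which the noise is standard. The matrices transform accordingly, and norms change by bounded factors. The distortion becomes $\|Be\|^2$, and (8) becomes
$$K^2+A^\top Z+ZA=\lambda B^\top B,\qquad\mathcal I+\tfrac\lambda2D=\operatorname{Tr}A+\operatorname{Tr}K-\tfrac12\operatorname{Tr}Z. \tag{13}$$

Let $p_t$ be the density of $x_t$ given $\mathcal F_t$. Between ticks it is a Gaussian convolution, hence smooth and positive. Put
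$$g_t=\nabla\ln p_t(x_t),\qquad v_t=g_t+Ke_t.$$
With $\nu=\tau L_{\rm c}$, let $q(a)=(1+\nu)^{-1}e^{-\theta'(\nu)\ell(a)}$. This is the maximum-entropy law on strings of mean length $\nu$. Define
$$\mathcal J=\frac1T\int_0^T\mathbb E\|v_t\|^2dt,\qquad\mathcal K=\frac1T\sum_{j\tau\le T}\mathbb E\,\mathsf D\big(\mathbb P(a(j)\in\cdot\,|\mathcal F_{j\tau-})\,\big\|\,q\big).$$

**Lemma 5.** For a code of finite bitrate $L$ that meets the MSE constraint, and all sufficiently large $T$,
$$\mathcal K+\tfrac12\mathcal J\le\mathcal I\,(L/L_{\rm c}-1)+1.$$

*Proof.* In this proof, orders refer to $T\to\infty$ with the problem fixed. Let $H_T=\sum_{j\tau\le T}H(a(j)|\mathcal F_{j\tau-})$. Since $H_T+T\mathcal K=-\sum_j\mathbb E\ln q(a(j))$, (6) gives
$$H_T/T+\mathcal K\le\mathcal I+\theta'(\nu)(L-L_{\rm c})+o(1)\le\mathcal IL/L_{\rm c}+o(1). \tag{14}$$

At a tick, $\mathsf h(x_t|\mathcal F_t)$ falls by at most $H(a(j)|\mathcal F_{j\tau-})$. Between ticks, de Bruijn's identity gives its derivative as $\operatorname{Tr}A+\frac12\mathbb E\|g_t\|^2$. It is bounded above by $\mathsf h(x_t)$. Therefore
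$$H_T\ge T\operatorname{Tr}A+\tfrac12\int_0^T\mathbb E\|g_t\|^2dt-O(1).$$
Integration by parts gives
$$\mathbb E\|v_t\|^2=\mathbb E\|g_t\|^2-2\operatorname{Tr}K+\mathbb E\|Ke_t\|^2.$$
Finally, $\mathbb E\,e_t^\top Ze_t$ is nonnegative and does not increase at ticks, so
$$\int_0^T2\,\mathbb E\,e_t^\top ZAe_t\,dt\ge-T\operatorname{Tr}Z-O(1).$$
Combining these three relations with (13) yields
$$H_T+\frac\lambda2\int_0^T\mathbb E\|Be_t\|^2dt\ge T\big(\mathcal I+\tfrac\lambda2D+\tfrac12\mathcal J\big)-O(1).$$
Now use the MSE constraint and (14). ∎

We will use two Gaussian inequalities. Let $\Delta_t$ be the relative entropy of the conditional law of $e_t$ from $\mathcal N(0,X)$. The logarithmic Sobolev inequality [18] gives $\Delta_t\le\frac12\|X\|\,\mathbb E[\|v_t\|^2|\mathcal F_t]$. Talagrand's inequality [19] bounds the squared Wasserstein distance between these laws by $2\|X\|\Delta_t$. Hence, on an extended probability space, there is $\gamma_t\sim\mathcal N(0,X)$, independent of $\mathcal F_t$, with
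$$\mathbb E\Delta_t\le C\,\mathbb E\|v_t\|^2,\qquad\mathbb E\|e_t-\gamma_t\|^2\le C\,\mathbb E\|v_t\|^2. \tag{15}$$
In particular, $\mathbb E(u^\top e_t)^2\le C(1+\mathbb E\|v_t\|^2)$ for every $\mathcal F_t$-measurable unit vector $u$.

Suppose now that the lower bound of Theorem 1 fails. Then there is a sequence of problems and admissible codes, with $n\to\infty$, for which $L/L_{\rm c}-1$ is of smaller order than the bracket in that bound. Choose $T$ large for each member. After passing to a subsequence, one of the following holds, where the first two cases use Lemma 5.

1. $k=o(n^{2/3})$ and $\mathcal K+\mathcal J=o(n/(k+\sqrt n))$.
2. $k/n^{2/3}$ is bounded away from zero, $k=O(n)$, $L\le2L_{\rm c}$, and $\mathcal J=o(k^2/n)$.
3. $k/n\to\infty$ and, by (9), $L\to0$.

We exclude them in turn.

In the first two cases we examine a window $(s,s+\delta]$, with $s$ uniform on $[0,T-\delta]$. It is independent of the system and included in every $\sigma$-field. For each fixed $r\in[0,\delta]$ we have $\mathbb E\|v_{s+r}\|^2\le2\mathcal J$. For $t\ge s$, put
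$$\tilde e_t=x_t-\Phi_{t-s}\hat x_s,\qquad y_t=\tilde e_t-e_t=\hat x_t-\Phi_{t-s}\hat x_s.$$
Thus $y_t$ is the correction to the estimate made by the strings in the window.

### E. Case 1: a steady flow of information is wasteful

Choose $\delta$ equal to $(k+\sqrt n)/n$ times a factor that tends to infinity so slowly that
$$\delta(\mathcal K+\mathcal J)\to0,\qquad n\delta^3\to0,\qquad n\delta^2\to\infty,\qquad n\delta/k\to\infty. \tag{16}$$
Let $r-s$ be an independent uniform point of $[\delta/2,\delta]$, also included in every $\sigma$-field. Let $e^{-\Lambda_t}$ be the conditional probability, given $\mathcal F_s$, of the strings actually sent in $(s,t]$.

We show that $\Lambda_r\ge cn\delta$ with probability tending to one, and also that $\Lambda_r=O_P(1/\delta)$. These statements contradict $n\delta^2\to\infty$.

**Step 1: the window carries much information.** The interval $(s,r]$ contains $N\ge\delta/(4\tau)$ ticks. If its strings were independent with law $q$, then $-\sum_j\ln q(a(j))$ would have mean $N\theta(\nu)\ge\delta\mathcal I/4$. By (9), its variance divided by its squared mean would be at most
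$$\frac{1+\nu}{N\nu}\le\frac{Ck}{n\delta}\to0.$$

The actual conditional law of these strings has expected relative entropy at most $2\delta\mathcal K\to0$ from $q^{\otimes N}$. By the Chebyshev and Pinsker inequalities, $-\sum_j\ln q(a(j))\ge\delta\mathcal I/8$ with probability tending to one. The log-likelihood ratio of the two laws has expected positive part at most $1+o(1)$. Hence $\Lambda_r\ge cn\delta$ with probability tending to one.

**Step 2: an identity in reversed time.** Let $\mathcal G_t$ be generated by $\mathcal F_T$ and $(x_u)_{t\le u\le T}$. After the reduction above, the past of the source is independent of $\mathcal G_t$ given $x_t$ and $\mathcal F_t$. The time-reversal formula for diffusions [20] therefore applies between ticks. It gives
$$x_t-x_{t'}=\int_t^{t'}(g_u-Ax_u)\,du+\bar w_t-\bar w_{t'}\qquad(t<t'),$$
where $\bar w$ is a backward Brownian motion for $(\mathcal G_t)$. The formula extends through the ticks because $\int_0^T\mathbb E\|g_u\|^2du<\infty$. Integrals against $\bar w$ below are backward Itô integrals.

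Let $\tilde p_t$ be the density of $x_t$ given $\mathcal F_s$, and put $\tilde g_t=\nabla\ln\tilde p_t(x_t)$. Let $\pi_t$ be the probability of the strings sent in $(s,t]$, conditional on $x_t$ and $\mathcal F_s$. Bayes' rule gives
$$\ln\frac{p_t(x_t)}{\tilde p_t(x_t)}=\ln\pi_t+\Lambda_t. \tag{17}$$

The process $\pi_t$ does not jump at a tick, because the new string is determined by the current state and the earlier strings. It is right-continuous there by martingale convergence, since conditioning on $x_t$ can be replaced by conditioning on $(x_u)_{u\ge t}$. Also $\pi_s=1$.

Between ticks, $p_t$ and $\tilde p_t$ solve the same Fokker–Planck equation. By Itô's formula, the backward drifts of $\ln p_t(x_t)$ and $\ln\tilde p_t(x_t)$ are, respectively,
$$\operatorname{Tr}A+\tfrac12\|g_t\|^2\qquad\text{and}\qquad\operatorname{Tr}A+g_t^\top\tilde g_t-\tfrac12\|\tilde g_t\|^2.$$
Subtracting and integrating gives
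$$-\ln\pi_t=\frac12\int_s^t\|g_u-\tilde g_u\|^2du+\int_s^t(g_u-\tilde g_u)^\top d\bar w_u. \tag{18}$$

**Step 3: the estimate barely moves.** Write $x_t=\Phi x_s+\xi$, with $\Phi=\Phi_{t-s}$ and $\xi\sim\mathcal N(0,W_{t-s})$. The score identities for independent sums [21] are
$$\Phi^\top\tilde g_t=\mathbb E[g_s|x_t,\mathcal F_s],\qquad W_{t-s}\tilde g_t=-\mathbb E[\xi|x_t,\mathcal F_s].$$
With $\Sigma=\Phi X\Phi^\top+W_{t-s}$, they imply
$$\Sigma\tilde g_t+\tilde e_t=\Phi X\,\mathbb E[v_s|x_t,\mathcal F_s].$$
We have $\|\Sigma^{-1}-K\|\le C\delta$, and $\mathbb E\|\tilde e_t\|^2\le Cn$ by (15). So $\tilde v_t=\tilde g_t+K\tilde e_t$ satisfies $\mathbb E\|\tilde v_t\|^2\le C(\mathcal J+n\delta^2)$. By (16),
$$g_t-\tilde g_t=Ky_t+(v_t-\tilde v_t),\qquad\mathbb E\int_s^{s+\delta}\|v_t-\tilde v_t\|^2dt\to0. \tag{19}$$

Put $\sigma^2=\int_s^{s+\delta}\|Ky_t\|^2dt$. The entire path of $y$ is $\mathcal F_T$-measurable. Conditionally on $\mathcal G_{s+\delta}$, the integral $\int_s^{s+\delta}(Ky_t)^\top d\bar w_t$ therefore equals $\sigma\chi$, with $\chi$ standard normal. Insert (19) into (18), and apply the Cauchy–Schwarz inequality and the Itô isometry. The result is
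$$-\ln\pi_{s+\delta}-\tfrac12\sigma^2=\sigma(\chi+o_P(1))+o_P(1).$$

The left side and $\sigma$ are $\mathcal G_{s+\delta}$-measurable. On $\{\sigma>1\}$, this $\sigma$-field thus determines $\chi$ to within $o_P(1)$. But the conditional density of $\chi$ is bounded. We conclude that $\mathbb P(\sigma>1)\to0$.

**Step 4: the window carries little information.** Step 3 and the uniform choice of $r$ give $\|y_r\|^2=O_P(1/\delta)$. Together with (18) and (19), Step 3 also gives $-\ln\pi_r=O_P(1)$.

Let $\phi$ be the density of $\mathcal N(0,X)$. Then
$$\ln\frac{p_r(x_r)}{\tilde p_r(x_r)}=\ln\frac{p_r(x_r)}{\phi(e_r)}+\ln\frac{\phi(\tilde e_r)}{\tilde p_r(x_r)}+y_r^\top Ke_r+\tfrac12\|y_r\|_K^2.$$
By (15), the first term has expected positive part at most $1+C\mathcal J$. The exponential of the second has mean one. The third is $\|y_r\|\,O_P(\sqrt{1+\mathcal J})$, because $y_r$ is $\mathcal F_r$-measurable.

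Since $\mathcal J=o(1/\delta)$, (17) gives $\Lambda_r=O_P(1/\delta)$. This excludes case 1.

### F. Case 2: the error grows during silence

Take $\delta=c_1k/n$. Nonempty packets occur at rate at most $\min\{L,1/\tau\}$. By (9), for a small constant $c_1$ we have $\delta\le1$, and the event $E$ that the window is silent has probability at least $1/2$. Put $t=s+\delta$, and note that $\sqrt{n(1+\mathcal J)}=o(n\delta)$.

Applying (15) at times $t$ and $s$ gives
$$\|e_t\|^2=\operatorname{Tr}X+o_P(n\delta),\qquad\|\tilde e_t\|^2=\operatorname{Tr}(\Phi_\delta X\Phi_\delta^\top+W_\delta)+o_P(n\delta).$$
By Lemma 1, the two traces differ by $\int_0^\delta\operatorname{Tr}\Phi_rG\Phi_r^\top dr\ge cn\delta$.

On $E$, however, $y_t$ coincides with an $\mathcal F_s$-measurable vector. Let $u$ be its direction, chosen arbitrarily if it vanishes. Since $\mathbb E[e_t|\mathcal F_t]=0$,
$$\mathbb E[\|y_t\|^2;E]=\mathbb E[y_t^\top\tilde e_t;E]\le\mathbb E[\|y_t\|^2;E]^{1/2}\,\big(\mathbb E(u^\top\tilde e_t)^2\big)^{1/2}.$$
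By (15), $\mathbb E[\|y_t\|^2;E]\le C(1+\mathcal J)$. Hence on $E$,
$$\big|\|\tilde e_t\|^2-\|e_t\|^2\big|\le\|y_t\|\,(\|\tilde e_t\|+\|e_t\|)=o_P(n\delta).$$
This contradiction excludes case 2.

### G. Case 3, and Theorem 2(b)

We return to the original coordinates and to general encoders.

**Lemma 6.** For every $\epsilon>0$ and all sufficiently large $n$, we have $L^*\ge1/((1+\epsilon)h_\infty)$ for every $\tau$.

*Proof.* Suppose an admissible code has $L\le1/h$, where $h=(1+\epsilon)h_\infty$. Let $\alpha_t$ be the time since the last nonempty packet.

On $\{\alpha_t\ge r\}$, the estimate $\hat x_t$ is a function of $\mathcal F_{t-r}$. There $e_t=\eta+\xi$, where $\xi\sim\mathcal N(0,W_r)$ is independent of $\eta$. If $u$ is the direction of $\eta$, then $\|\eta+\xi\|^2\ge\|\xi\|^2-(u^\top\xi)^2$. Since $\|\xi\|^2$ has variance at most $Cn$, every event $E\subset\{\alpha_t\ge r\}$ satisfies
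$$\mathbb E[\|e_t\|^2;E]\ge\mathbb P(E)\operatorname{Tr}W_r-C\sqrt n.$$

Partition according to the position of $\alpha_t$ in the grid $r_i=ih/m$, $0\le i\le m$. The long-run average of $\mathbb P(\alpha_t\ge r)$ is at least $1-Lr\ge1-r/h$. Summation by parts gives
$$D\ge\sum_{i=1}^m\operatorname{Tr}(W_{r_i}-W_{r_{i-1}})\Big(1-\frac{r_i}h\Big)-Cm\sqrt n\ \ge\ \frac{b_h}h-\frac{Cn}m-Cm\sqrt n.$$
With $m=\lceil n^{1/4}\rceil$ this is impossible, because $b_h/h-D$ is at least a fixed positive multiple of $n$. ∎

Lemma 6 excludes case 3 and completes the proof of Theorem 1.

It also gives the lower bound in Theorem 2(b). For the upper bound, take $h=(1-\epsilon)h_\infty$, rounded down to a multiple of $\tau$. For a small constant $t$, depending on $\epsilon$, the matrix $P=tW_\infty$ is feasible in (4) at distortion $D-1$. So $R_h(D-1)\le\frac n2\ln(1/t)$, and (12) applies. ∎

### H. Proof of Theorem 2(c)

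Constants may now also depend on the range of $\ln(1/\tau)/n$. In an orthonormal basis, $A=-\operatorname{diag}(\alpha_i)$ and $BB^\top=\operatorname{diag}(\beta_i)$. Put $\bar p_i=\beta_i/(2\alpha_i)$. For a vector $p$ of variances, let $p_i(r)$ solve $\dot p_i=\beta_i-2\alpha_ip_i$ from $p_i$. For $\lambda>0$ define
$$\Gamma_h(p)=\sum_i\int_0^h\Big(\frac{\beta_i}{2p_i(r)}-\alpha_i+\frac\lambda2p_i(r)\Big)dr,\qquad f_\lambda(h)=\min_{0<p_i\le\bar p_i}\Gamma_h(p).$$
The first two terms of each integrand integrate to $\frac12\ln(p_i(h)/p_i)$. By convexity and invariance under sign changes, (4) has a diagonal minimizer. Duality therefore gives
$$R_h(D)=\max_\lambda\big(f_\lambda(h)-\lambda hD/2\big).$$

**Convexity in the period.** For each mode, follow the trajectory from $0$ to $\bar p_i$. Minimizing over $p_i$ means choosing the best time interval of length $h$ on this trajectory, possibly at infinity.

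The integrand is convex in the variance. So along the trajectory it either decreases throughout, or first decreases and then increases. In the first case the minimum is linear in $h$. In the second, the best interval is a sublevel set, and the derivative of the minimum is the corresponding level, which increases with $h$.

Thus $f_\lambda$ is convex, with $f_\lambda(0)=0$. It follows that $f_\lambda(h)/h$ and $R_h(D)/h$ are nondecreasing. The continuous function $R_h(D)$ increases strictly from $0$ to $\infty$ on $(0,h_\infty)$, so $h_\tau$ is well defined. By (7), $h_\tau\asymp1$.

For $h_\tau/2\le h\le h_\tau$, the minimizer in (4) has $\det P\ge e^{-2R_h(D)}\det W_h\ge c^n$. Hence $hD-b_h=\operatorname{Tr}Q_hP\ge cn$. Lemma 2 now gives $\lambda_h\le C$ and $R_h(D-1)\le R_h(D)+C$.

**Achievability.** Take $h=(1-\epsilon)h_\tau$, rounded down to a multiple of $\tau$. Then $R_h(D-1)\le(1-\epsilon)\ln(1/\tau)+C$, so (12) applies.

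**Converse.** Suppose an admissible code has $L\le(1-\epsilon)/h_\tau$. Fix $\lambda=\lambda_{h_\tau}$ and a constant $T_0\ge h_\tau/\epsilon$. Divide time into blocks of length $T_0$, and each block into left-open cells of a small constant length $\delta$.

The *pattern* $\omega$ of a block lists the cells that contain nonempty packets. There are boundedly many patterns. The right endpoints of the listed cells cut the block into segments, and the long-run rate of segments is at most $L+1/T_0\le1/h_\tau$. Below, $O(\cdot)$ may depend on $\delta$ and $T_0$, and we ignore the initial transient.

Fix a pattern $\omega$ and one of its segments $[s,s+h]$. Put $\varepsilon=x_s-\mathbb E[x_s|\mathcal F_s,\omega]$ and $p_i=\mathbb E[\varepsilon_i^2|\omega]$. Let $p^*$ be the minimizer that defines $f_\lambda(h)$, and let $\xi_r=x_{s+r}-\Phi_rx_s$.

Conditioning on $\omega$ has little effect on quadratic forms in the noise. Suppose that $S\succeq0$ is deterministic with $\|S\|=O(1)$, that $\eta$ is a function of $(x_s,\mathcal F_s)$, and that $\mathbb E[\|\eta\|^2;\omega]=O(n)$. Then
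$$\mathbb E[\|\eta+\xi_r\|_S^2;\omega]=\mathbb E[\|\eta\|_S^2;\omega]+\mathbb P(\omega)\operatorname{Tr}SW_r+O(\sqrt n). \tag{20}$$
Indeed, before conditioning, $\|\xi_r\|^2_S$ has variance $O(n)$, and the component of $S\xi_r$ along $\eta$ has variance $O(1)$. The Cauchy–Schwarz inequality then gives (20).

On $\omega$, the estimate is a function of $\mathcal F_s$ until the last cell of the segment. Also $\mathbb P(\omega)\sum_ip_i\le\mathbb E[\|x_s\|^2;\omega]\le Cn\,\mathbb P(\omega)+O(\sqrt n)$. Discarding the last cell and using (20), we obtain
$$\int_0^h\mathbb E[\|e_{s+r}\|^2;\omega]\,dr\ge\mathbb P(\omega)\Big(\sum_i\int_0^hp_i(r)\,dr-Cn\delta\Big)-O(\sqrt n). \tag{21}$$

Next consider the entropy growth $Y=\mathsf h(x_{s+h}|\mathcal F_s,\omega)-\mathsf h(x_s|\mathcal F_s,\omega)$. Given $\omega$, the conditional relative entropy of $\xi_h$ from its Gaussian law, conditioning also on $(x_s,\mathcal F_s)$, is at most $\ln(1/\mathbb P(\omega))$.

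Compare $(\varepsilon,\xi_h)$ with $\mathcal N(0,\operatorname{diag}p^*)\otimes\mathcal N(0,W_h)$, and apply data processing to the map $(\varepsilon,\xi_h)\mapsto\Phi_h\varepsilon+\xi_h$. Together with (20), this gives
$$\mathbb P(\omega)Y\ge\frac{\mathbb P(\omega)}2\sum_i\Big(\ln\frac{p_i^*(h)}{p_i^*}+\frac{p_i(h)}{p_i^*(h)}-\frac{p_i}{p_i^*}\Big)-O(\sqrt n). \tag{22}$$

Add $\lambda/2$ times (21) to (22). The right side is at least
$$\mathbb P(\omega)\big(f_\lambda(h)+\nabla\Gamma_h(p^*)^\top(p-p^*)-Cn\delta\big)-O(\sqrt n).$$
A component of the gradient vanishes unless $p_i^*=\bar p_i$, in which case it is bounded and nonpositive. Moreover $p_i\le\mathbb E[x_{s,i}^2|\omega]$, and any combination of the variables $x_{s,i}^2-\bar p_i$ with bounded coefficients has $L^2$ norm $O(\sqrt n)$. So the gradient term contributes at least $-O(\sqrt n)$.

Given $\omega$ and $\mathcal F_s$, the entropy of the strings in the segment is at least
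$$Y+\mathsf h(x_s|\mathcal F_s,\omega)-\mathsf h(x_{s+h}|\mathcal F_{s+h},\omega).$$
The differential entropies telescope within a block. After averaging over $\omega$, they telescope across blocks, with a loss of at most the entropy of one pattern per block. That loss is $O(1)$.

The entropy rate of the strings is at most $\theta(\tau L)/\tau\le L\ln(1/\tau)+O(1)$. The mean segment length is at least $h_\tau$. Jensen's inequality for $f_\lambda$ and the monotonicity of $f_\lambda(h)/h$ therefore give
$$L\ln(1/\tau)+\frac\lambda2D\ge\frac{f_\lambda(h_\tau)}{h_\tau}-Cn\delta-O(\sqrt n)=\frac{\ln(1/\tau)}{h_\tau}+\frac\lambda2D-Cn\delta-O(\sqrt n).$$
Here $C$ does not depend on $\delta$. For small $\delta$ and large $n$, this contradicts $L\le(1-\epsilon)/h_\tau$. ∎

## V. An Example: Identical Pixels

Let $A=-\alpha I$, $BB^\top=\beta I$, and $D=nd$ with $0<d<\beta/(2\alpha)$. Take $\tau=e^{-\kappa n}$ with $\kappa>0$ fixed. Solving (4) and applying Theorem 2(c) gives $L^*\to1/h$, where
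$$d=\frac\beta{2\alpha}\left(1-\frac1{\alpha h\,(\coth\kappa+\coth\alpha h)}\right).$$
In comparison, $L_{\rm c}\to(\beta/(2d)-\alpha)/\kappa$.

As $\alpha\to0$, the first limit becomes $\frac\beta{2d}\coth\kappa$, and its ratio to the second becomes $\kappa\coth\kappa$. For small $\kappa$ this ratio is close to one. For large $\kappa$ the bound of [1] vanishes, while the true bitrate approaches one bit per period of the exact periodic sampler.

## VI. Discussion and Future Work

For well-conditioned sources of high dimension, the discrete-time bound of [1] is the right benchmark until the clock period becomes exponentially small in $n$. The codes that attain it use packet times as extra symbols, but their sampling times do not depend on the state.

The results have three limitations.

- The two sides of Theorem 1 can differ by a logarithmic factor. In particular, we do not know whether the relative error at intermediate clocks has order $n^{-1/2}$, order $\sqrt{(\ln n)/n}$, or an order between them.
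- Theorem 2(c) uses convexity in the frame period, which we proved only for decoupled modes. Unequal periods might help for oscillatory sources.
- The codebooks are very large and act on all coordinates jointly. The theorems do not address small $n$, efficient implementation, or pixels that must encode separately.
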